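\documentclass[preprint,3p]{elsarticle}
\usepackage{bm,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\im}{\mathrm i}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\bS}{\mathbf S}
\newcommand{\fd}{\mathfrak d}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ns}{null}
\DeclareMathOperator{\spa}{span}

\begin{document}

\begin{frontmatter}
\title{Sharp lower bounds for the Bogoliubov-de Gennes excitation spectrum of repulsive condensates in uniformly convex traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

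\begin{abstract}
In this paper, we bound from below the Bogoliubov-de Gennes (BdG) frequencies $\omega_1\le\omega_2\le\cdots$ of a repulsive one-component Gross-Pitaevskii ground state in $\R^d$, uniformly in the interaction strength. The trap $V$ is smooth, has polynomially bounded derivatives, and its Hessian is at least $\gamma^2>0$.
Firstly, we prove the sharp bound $\omega_1\ge\gamma$ and its nonlinear counterpart, a sharp transport inequality for the energy.
Secondly, we prove $\omega_{d+1}>\sqrt{3/2}\,\gamma$, and $\omega_{d+1}>\sqrt2\,\gamma$ if $V$ is even in each coordinate. In a harmonic trap, the lowest excitation is therefore always a centre-of-mass mode, and all modes other than the centre-of-mass modes lie above Stringari's hydrodynamic value $\sqrt2\,\gamma$. This constant is optimal for $d\ge2$.
Furthermore, for unmagnetized antiferromagnetic spin-1 condensates with couplings $\beta_n,\beta_s>0$, we obtain the sharp gap bound $\gamma\min\{1,\sqrt{\beta_s/\beta_n}\}$. We also prove the nullspace conjecture of Li, Li, Xie and Zhang at nonzero magnetization and correct it at zero magnetization.
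Finally, using a theorem of Nam and Triay, we show that the spectral gap of $N$ harmonically trapped spinless bosons in the three-dimensional Gross-Pitaevskii regime equals the smallest trap frequency for all large $N$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The frequencies of small oscillations were among the first quantities measured in trapped Bose-Einstein condensates (BEC) \cite{Jin}, and they agree closely with the linearized mean-field theory \cite{Edwards}. A spinor condensate carries spin waves as well as density waves, and its lowest frequencies depend on its magnetic phase \cite{Ho,KU}.

In dimensionless variables, a one-component condensate in $\R^d$ has the energy
\begin{equation}\label{E}
E_\beta(\psi)=\int\Big(\frac12|\nabla\psi|^2+V|\psi|^2+\frac\beta2|\psi|^4\Big),\qquad \int|\psi|^2=1,
\end{equation}
where $\beta>0$. A spin-1 condensate $\Psi=(\psi_1,\psi_0,\psi_{-1})^\top$, for which we take $d\le3$, has the energy
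\begin{equation}\label{Espin}
\mathcal E(\Psi)=\int\Big(\frac12|\nabla\Psi|^2+V|\Psi|^2+\frac{\beta_n}2|\Psi|^4+\frac{\beta_s}2|\mathbf s(\Psi)|^2\Big),\qquad
\mathbf s(\Psi)=(\bar\Psi^\top\bS_j\Psi)_{j=x,y,z},
\end{equation}
with the spin matrices
\[
\bS_x=\frac1{\sqrt2}\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix},\quad
\bS_y=\frac{\im}{\sqrt2}\begin{bmatrix}0&-1&0\\1&0&-1\\0&1&0\end{bmatrix},\quad
\bS_z=\diag(1,0,-1).
\]
Its ground state $\Phi_g$ minimizes $\mathcal E$ at unit mass and given magnetization $M=\int(|\psi_1|^2-|\psi_{-1}|^2)\in(-1,1)$. The system is ferromagnetic if $\beta_s<0$ and antiferromagnetic if $\beta_s>0$.

We write $\nabla^2$ for the Hessian and $\Delta$ for the Laplacian. Throughout the paper we assume that
\begin{equation}\label{V}
V\in C^\infty(\R^d),\quad\text{each derivative of $V$ is polynomially bounded},\quad \nabla^2V\ge\gamma^2I,\quad\gamma>0. \tag{V}
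\end{equation}
Some results also use the symmetry condition
\begin{equation}\label{S}
\text{$V$ is invariant under the reflections in $d$ hyperplanes with linearly independent normals.}\tag{S}
\end{equation}
It holds, for instance, if $V$ is even in each coordinate. The harmonic trap
\begin{equation}\label{harm}
V(x)=\frac12\sum_{j=1}^d\gamma_j^2x_j^2,\qquad \gamma=\gamma_1\le\gamma_2\le\dots\le\gamma_d,
\end{equation}
satisfies both conditions.

Linearization at the ground state gives the Bogoliubov-de Gennes (BdG) equations. Recently, Li, Li, Xie and Zhang \cite{LLXZ} studied them for spin-1 BEC and built an eigensolver on the structure of the spectrum near zero. They determined the generalized nullspace in the ferromagnetic case and conjectured its form in the antiferromagnetic case. For \eqref{harm} they also wrote down exact eigenpairs with frequencies $\gamma_j$. These are the centre-of-mass, or Kohn, modes \cite{Kohn,Dobson}. Their work raises the question of what else can lie between zero and the Kohn modes, or just above them.

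For $\beta=0$, the gap under \eqref{V} is at least $\gamma$ by the work of Brascamp and Lieb \cite{BL}. Its analogue in convex domains is the fundamental gap theorem \cite{AC}. For $\beta\to\infty$, Stringari \cite{Str} computed the frequencies in the hydrodynamic approximation. In an isotropic trap he found the Kohn modes at $\gamma$, followed by quadrupole modes at $\sqrt2\,\gamma$; see \cite{GP,KP} for further work on this limit. At finite $\beta$, sum rules \cite{Str} bound the lowest frequencies only from above. The gap conjectures of Bao and Ruan \cite{BR} concern a different quantity, the energies of nonlinear excited states. Nam and Triay \cite{NT} and Brennecke, Schlein and Schraven \cite{BSS} proved that the BdG frequencies determine the excitation spectrum of the many-body problem, so a lower bound for them is also a bound for the many-body gap.

We are not aware of an earlier lower bound that is uniform in $\beta$. The linear theory does not provide one. The effective potential $V+\beta|\psi|^2$ becomes almost flat across the condensate, and the gap of the corresponding Schr\"odinger operator tends to zero as $\beta\to\infty$ (Theorem \ref{thm:ferro}).

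Under \eqref{V}, and for every $\beta>0$, the contributions of this paper are the following.
\begin{itemize}
\item[1.] The lowest BdG frequency of \eqref{E} satisfies $\omega_1\ge\gamma$, with equality exactly when $V$ splits off a harmonic direction of frequency $\gamma$ (Theorem \ref{thm:gap}). Moreover, the excess energy of any state is at least $\gamma^2/2$ times the squared Wasserstein distance of its density from the ground state density (Theorem \ref{thm:transport}).
\item[2.] We have $\omega_{d+1}>\sqrt{3/2}\,\gamma$, and $\omega_{d+1}>\sqrt2\,\gamma$ under \eqref{S} (Theorem \ref{thm:second}). In a harmonic trap, all modes other than the Kohn modes lie above $\sqrt2\,\gamma$. This value is approached as $\beta\to\infty$ if $d\ge2$ and $\gamma_1=\gamma_2$ (Theorem \ref{thm:harm}).
\item[3.] An antiferromagnetic spin-1 BEC with $M=0$ and $\beta_n>0$ has gap at least $\gamma\min\{1,\sqrt{\beta_s/\beta_n}\}$, and this is sharp (Theorem \ref{thm:anti}). The nullspace conjecture of \cite{LLXZ} is true for $M\ne0$ and false for $M=0$ (Theorem \ref{thm:null}).
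\item[4.] For spinless bosons in a three-dimensional harmonic trap in the Gross-Pitaevskii regime, the $N$-body gap is exactly $\gamma$ for all large $N$ (Corollary \ref{cor:N}).
\end{itemize}

Our approach is to read the squared frequencies as eigenvalues of the Hessian of the energy in the Wasserstein metric \cite{Otto}. The trap and interaction energies are displacement convex by McCann's theory \cite{McC}. The kinetic energy is a multiple of the Fisher information, which that theory does not cover; see \cite{MMS}, and \cite{MS,MR} for its Hessian at a Gaussian. We show that its Hessian is nonnegative at the ground state, because the ground state is log-concave. The bound for $\omega_{d+1}$ needs a second ingredient, a Poincar\'e inequality weighted by the stress tensor of the condensate. Both steps use identities of Bochner type in the spirit of \cite{BE}.

Section \ref{sec:BdG} sets up the BdG equations and establishes the properties of the ground state that we need. Section \ref{sec:bounds} proves the one-component bounds. Section \ref{sec:app} treats spin-1 BEC and the many-body problem, and Section \ref{sec:concl} concludes. The decay estimates are collected in the Appendix.

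\section{The BdG equations and their properties}\label{sec:BdG}

\subsection{The Bogoliubov-de Gennes equations}

Let $\Phi_g$ be a real spin-1 ground state. It solves $\cH_0\Phi_g=0$, where
\[
\cH_0=\big(-\tfrac12\Delta+V+\beta_n|\Phi_g|^2\big)I-\diag(\mu_1,\mu_0,\mu_{-1})+\beta_s\,\bS\cdot\mathbf s(\Phi_g),\qquad \mu_1+\mu_{-1}=2\mu_0.
\]
With the Bogoliubov amplitudes written as $\bm u=\bm f+\bm g$ and $\bm v=\bm f-\bm g$, the BdG equations of \cite[Section 2]{LLXZ} are
\begin{equation}\label{BdG}
\cH\begin{bmatrix}\bm f\\ \bm g\end{bmatrix}:=\begin{bmatrix}0&\cH_-\\ \cH_+&0\end{bmatrix}\begin{bmatrix}\bm f\\ \bm g\end{bmatrix}=\omega\begin{bmatrix}\bm f\\ \bm g\end{bmatrix},
\end{equation}
where
\begin{equation}\label{Hpm}
\cH_+=\cH_0+2\beta_n\Phi_g\Phi_g^\top+2\beta_s\sum_{j=x,z}(\bS_j\Phi_g)(\bS_j\Phi_g)^\top,\qquad
\cH_-=\cH_0+2\beta_s(\im\bS_y\Phi_g)(\im\bS_y\Phi_g)^\top .
\end{equation}
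The positive eigenvalues are called frequencies, and the smallest of them is the gap.

Next, let $\phi>0$ be the unique positive minimizer of \eqref{E}, in any dimension $d\ge1$, and let $\mu$ be its chemical potential. Put
\[
\rho=\phi^2=e^{-W},\qquad U=V+\beta\rho-\mu,\qquad h=-\tfrac12\Delta+U .
\]
Then $h\ge0$ has compact resolvent, and its kernel is spanned by $\phi$. For $c\ge0$ we consider
\begin{equation}\label{block}
hG=\omega F,\qquad (h+2c\rho)F=\omega G .
\end{equation}
The choice $c=\beta$ gives the BdG equations of \eqref{E}. In Section \ref{sec:app}, other values of $c$ will describe spin waves of \eqref{BdG}.

\subsection{Analytical properties}

All functions in this subsection and in Sections \ref{sec:first}--\ref{sec:harm} are real. We write $\langle f,g\rangle_\rho=\int\rho fg$, with norm $\|\cdot\|_\rho$, and use the same notation for vector fields. For symmetric matrices we set $A[X]=X^\top AX$, $A:B=\tr(AB)$ and $|A|^2=A:A$. Define
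\[
H=\nabla^2W,\qquad \cL f=-\rho^{-1}\dv(\rho\nabla f)=-\Delta f+\nabla W\cdot\nabla f .
\]
The operator $\cL$ acts entrywise on vectors and matrices. It satisfies
\begin{equation}\label{comm}
h(\phi f)=\tfrac12\phi\,\cL f,\qquad \nabla\cL f=\cL\nabla f+H\nabla f .
\end{equation}
Let $\cS$ be the Schwartz space and $\cT=\{f:\phi f\in\cS\}$. The next lemma is proved in the Appendix.

\begin{lem}[\textbf{Decay}]\label{lem:decay}
We have $\phi\in\cS$ and $W(x)/|x|\to\infty$ as $|x|\to\infty$. Each derivative of $W$ is polynomially bounded. Every $L^2$ solution $(F,G)$ of \eqref{block} belongs to $\cS\times\cS$.
\end{lem}

Thus $\cT$ contains the polynomials. It is stable under differentiation and under multiplication by $V$, $W$, $\rho$ and their derivatives. Also $\rho fg\in\cS$ for $f,g\in\cT$. This justifies all integrations by parts on $\cT$ below.

\begin{lem}[\textbf{Variational characterization}]\label{lem:minmax}
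The nonzero eigenvalues of \eqref{block} are $\pm\omega_k(c)$, where $0<\omega_1(c)\le\omega_2(c)\le\cdots$. The numbers $\omega_k(c)^2$ are the min-max values of $Q_c(f)/\|\nabla f\|_\rho^2$ on $\cT$ modulo constants, where
\begin{equation}\label{Q}
Q_c(f)=\frac14\|\nabla\cL f\|_\rho^2+c\int\rho^2(\cL f)^2 .
\end{equation}
They are attained at the modes $f_k=G_k/\phi\in\cT$. These solve $\frac14\cL^2f_k+c\rho\,\cL f_k=\omega_k(c)^2f_k$ and can be chosen orthogonal for both quadratic forms.
\end{lem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\phi^\perp$ in $L^2$. For $\omega\ne0$, system \eqref{block} is equivalent to
\[
F\perp\phi,\qquad \Pi(h+2c\rho)F=\omega^2h^{-1}F,\qquad G=\omega^{-1}(h+2c\rho)F .
\]
On $\phi^\perp$, the form $\langle F,h^{-1}F\rangle$ is positive, and it is compact relative to the coercive form $\langle F,(h+2c\rho)F\rangle$. So the spectral theorem and the min-max principle apply. For $F=h(\phi f)$ with $f\in\cT$, these two forms equal $\frac12\|\nabla f\|_\rho^2$ and $\frac12Q_c(f)$, by \eqref{comm}. By Lemma \ref{lem:decay}, every eigenfunction $F$ is of this form.
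\end{proof}

We abbreviate $\omega_k=\omega_k(\beta)$ and $Q=Q_\beta$.

The following concavity property is of a classical type \cite{BL,Kor}. We prove it on the whole space by the convex envelope method of Alvarez, Lasry and Lions \cite{ALL}.

\begin{lem}[\textbf{Log-concavity}]\label{lem:logc}
We have $H\ge0$ on $\R^d$.
\end{lem}

\begin{proof}
Let $u=-\log\phi=W/2$, let $\tilde u$ be its convex envelope, and put $\tilde\phi=e^{-\tilde u}\ge\phi$. Since $u$ is superlinear, $\tilde\phi$ tends to zero at infinity. For the same reason, every point $y$ is a finite convex combination $y=\sum\lambda_iy_i$ with $\lambda_i>0$ and $\tilde u(y)=\sum\lambda_iu(y_i)$. An affine function supporting $\tilde u$ at $y$ touches $u$ at each $y_i$. Hence the gradients $\nabla u(y_i)$ coincide.

Define $\chi(y+z)=\exp(-\sum\lambda_iu(y_i+z))$. Then $\chi$ is smooth, $\chi\le\tilde\phi$ and $\chi(y)=\tilde\phi(y)$. By the convexity of $V$ and the arithmetic-geometric mean inequality,
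\begin{equation}\label{barrier}
\frac{\Delta\chi}{2\chi}(y)=\sum\lambda_i\frac{\Delta\phi}{2\phi}(y_i)=\sum\lambda_i\big(V+\beta\phi^2-\mu\big)(y_i)\ge V(y)+\beta\tilde\phi(y)^2-\mu .
\end{equation}

Take a closed ball $\mathcal B$ outside which $V>\mu$, and let $t=\max_{\mathcal B}\tilde\phi/\phi\ge1$. Suppose that $\tilde\phi\not\equiv\phi$. There are two possibilities. Either $\tilde\phi-t\phi$ has a positive global maximum at a point $y\notin\mathcal B$, or $t>1$ and its global maximum is zero, attained at a point $y\in\mathcal B$. In both cases $\chi-t\phi$ is also maximal at $y$. By \eqref{barrier}, at this point
\[
0\ge\tfrac12\Delta(\chi-t\phi)\ge(V-\mu)(\tilde\phi-t\phi)+\beta(\tilde\phi^3-t\phi^3)>0 .
\]
This contradiction shows that $u=\tilde u$ is convex.
\end{proof}

The ground state equation reads $U=\frac18|\nabla W|^2-\frac14\Delta W$. Differentiating it twice and using \eqref{comm}, we get
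\begin{equation}\label{dU}
4\nabla U=\cL\nabla W,\qquad 4\nabla^2U=\cL H+H^2 .
\end{equation}
We introduce the stress tensor per particle,
\[
\tau=\frac14H+\frac\beta2\rho I .
\]
It is positive definite by Lemma \ref{lem:logc}. Since $\dv(\rho H)=-\rho\cL\nabla W$, the first identity in \eqref{dU} is the balance of forces
\begin{equation}\label{balance}
\dv(\rho\tau)=-\rho\nabla V .
\end{equation}

\section{Lower bounds for the excitation frequencies}\label{sec:bounds}

In this section $d\ge1$ and $\beta>0$ are arbitrary, and $V$ satisfies \eqref{V}.

\subsection{The lowest frequency}\label{sec:first}

\begin{thm}[\textbf{Sharp gap}]\label{thm:gap}
We have $\omega_1\ge\gamma$. Equality holds if and only if there is a unit vector $e$ with $\nabla^2V(x)e=\gamma^2e$ for all $x$.
\end{thm}

The proof rests on the following identities.

\begin{lem}[\textbf{Bochner formula}]\label{lem:bochner}
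For $f\in\cT$, let $X=\nabla f$, $A=\nabla^2f$ and $\sigma=\dv(\rho X)=-\rho\cL f$. Then
\begin{align}
2\langle\cL X,HX\rangle_\rho+\|HX\|_\rho^2&=\int\rho\,\big(4\nabla^2U[X]+2H:A^2\big),\label{id1}\\
\int\rho\,\nabla^2\rho[X]+\int\sigma^2&=\frac12\int\rho^2\big(|A|^2+(\Delta f)^2\big),\label{id2}
\end{align}
and
\begin{equation}\label{bochner}
Q(f)=\int\rho\,\nabla^2V[X]+\frac14\|\cL X\|_\rho^2+\frac12\int\rho\,H:A^2+\frac\beta2\int\rho^2\big(|A|^2+(\Delta f)^2\big).
\end{equation}
\end{lem}

\begin{proof}
The product rule gives $X_i\cL X_j+X_j\cL X_i=\cL(X_iX_j)+2(A^2)_{ij}$. Multiply by $\rho H_{ij}$, sum over $i,j$ and integrate. Since $\cL$ is symmetric,
\[
2\langle\cL X,HX\rangle_\rho=\int\rho\,\big((\cL H)[X]+2H:A^2\big).
\]
Now \eqref{id1} follows from \eqref{dU}.

Since $\sigma=X\cdot\nabla\rho+\rho\Delta f$, the integrand on the left of \eqref{id2} is
\[
\tfrac12\nabla^2(\rho^2)[X]+\Delta f\,X\cdot\nabla(\rho^2)+\rho^2(\Delta f)^2 .
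\]
Integrate the first two terms by parts and use
\[
\sum_{i,j}\partial_i\partial_j(X_iX_j)=(\Delta f)^2+|A|^2+2X\cdot\nabla\Delta f,\qquad \dv(X\Delta f)=(\Delta f)^2+X\cdot\nabla\Delta f .
\]
This proves \eqref{id2}.

Finally, $Q(f)=\frac14\|\cL X+HX\|_\rho^2+\beta\int\sigma^2$ by \eqref{comm}. Expand the square, insert \eqref{id1} with $\nabla^2U=\nabla^2V+\beta\nabla^2\rho$, and apply \eqref{id2}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gap}}]
By Lemma \ref{lem:logc}, the last three terms of \eqref{bochner} are nonnegative. Hence $Q(f)\ge\gamma^2\|\nabla f\|_\rho^2$, and $\omega_1\ge\gamma$ by Lemma \ref{lem:minmax}.

If $\omega_1=\gamma$, then \eqref{bochner} with $f=f_1$ forces $A=0$. After scaling, $X$ is a constant unit vector $e$, and $(\nabla^2V-\gamma^2I)[e]=0$ everywhere. As this matrix is nonnegative, it annihilates $e$. Conversely, for such an $e$, formula \eqref{bochner} gives $Q(e\cdot x)=\gamma^2$.
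\end{proof}

\subsection{The frequencies beyond the first $d$}

Put $\kappa=1$ if \eqref{S} holds and $\kappa=\frac12$ otherwise.

\begin{thm}[\textbf{Second gap}]\label{thm:second}
Let $f\in\cT$ be nonconstant with $\int\rho\nabla f=0$. Then
\begin{equation}\label{second}
Q(f)>(1+\kappa)\gamma^2\|\nabla f\|_\rho^2 .
\end{equation}
If $d=1$, the factor $1+\kappa$ can be replaced by $1+2\kappa$. In particular,
\[
\omega_{d+1}>\sqrt{3/2}\;\gamma\quad\text{under \eqref{V}},\qquad\qquad \omega_{d+1}>\sqrt2\,\gamma\quad\text{under \eqref{V} and \eqref{S}}.
\]
\end{thm}

We shall apply a Poincar\'e inequality to each component of $\nabla f$, as is done for uniformly log-concave measures in \cite{CFM}. The ordinary Poincar\'e inequality of $\rho$ degenerates as $\beta\to\infty$, so we weight it by the stress tensor. Define
\[
\cD f=-\rho^{-1}\dv(\rho\tau\nabla f),\qquad \fd(f)=\langle f,\cD f\rangle_\rho=\int\rho\,\tau[\nabla f].
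\]
Two lemmas are needed. The first pairs $\cD$ with $\cL$.

\begin{lem}[\textbf{Mixed Bochner inequality}]\label{lem:mixed}
For $f\in\cT$ and $X=\nabla f$,
\[
2\langle\cD f,\cL f\rangle_\rho\ge\gamma^2\|X\|_\rho^2+\sum_{i=1}^d\fd(X_i).
\]
\end{lem}

\begin{proof}
We keep the notation of Lemma \ref{lem:bochner} and put $r=X\cdot\nabla\rho$. Then $\dv(\rho^2X)=\rho(\sigma+r)$, and so
\[
2\langle\cD f,\cL f\rangle_\rho=2\langle\tau X,\nabla\cL f\rangle_\rho=\frac12\langle HX,\cL X+HX\rangle_\rho+\beta\int\sigma(\sigma+r).
\]
By \eqref{id1}, the first term on the right equals
\[
\int\rho\,\nabla^2V[X]+\beta\int\rho\,\nabla^2\rho[X]+\frac12\int\rho\,H:A^2+\frac14\|HX\|_\rho^2 .
\]
Next, \eqref{id2} and $\rho\Delta f=\sigma-r$ give
\[
\int\rho\,\nabla^2\rho[X]+\int\sigma(\sigma+r)=\frac12\int\big(\rho^2|A|^2+\sigma^2+r^2\big).
\]
Altogether,
\[
2\langle\cD f,\cL f\rangle_\rho=\int\rho\,\nabla^2V[X]+\int\rho\,\tau:A^2+\frac14\int\rho\,H:A^2+\frac14\|HX\|_\rho^2+\frac\beta2\int(\sigma^2+r^2).
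\]
The second term is $\sum_i\fd(X_i)$, and the last three are nonnegative.
\end{proof}

\begin{lem}[\textbf{Stress-weighted Poincar\'e inequality}]\label{lem:poincare}
If $g\in\cT$ and $\int\rho g=0$, then $\fd(g)\ge\kappa\gamma^2\|g\|_\rho^2$.
\end{lem}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and set $\fd_\varepsilon(g)=\fd(g)+\varepsilon\|\nabla g\|_\rho^2$. Let $\lambda$ be the infimum of $\fd_\varepsilon(g)/\|g\|_\rho^2$ over nonzero $g\in\cT$ with $\int\rho g=0$. It suffices to prove $\lambda\ge\kappa\gamma^2$ and let $\varepsilon\to0$. We show in the Appendix that the infimum is attained at some $f\in\cT$, and that
\begin{equation}\label{eig}
(\cD+\varepsilon\cL)f=\lambda f .
\end{equation}

Let $X=\nabla f\not\equiv0$ and $\bar X=\int\rho X$. Since $H\ge0$,
\[
\|\cL f\|_\rho^2=\langle X,\cL X+HX\rangle_\rho\ge\sum_i\|\nabla X_i\|_\rho^2 .
\]
Pair \eqref{eig} with $2\cL f$. Using Lemma \ref{lem:mixed} and then the definition of $\lambda$, we obtain
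\begin{equation}\label{self}
2\lambda\|X\|_\rho^2\ge\gamma^2\|X\|_\rho^2+\sum_i\fd_\varepsilon(X_i)\ge\gamma^2\|X\|_\rho^2+\lambda\|X-\bar X\|_\rho^2 .
\end{equation}
Hence $\lambda\ge\gamma^2/2$ in all cases, and $\lambda\ge\gamma^2$ if $\bar X=0$.

It remains to treat the case where \eqref{S} holds and $\bar X\ne0$. One of the $d$ normals is then not orthogonal to $\bar X$. Choose coordinates in which the corresponding reflection is $R:x_1\mapsto-x_1$. By uniqueness, $\rho\circ R=\rho$. Hence $g=f-f\circ R\in\cT$ also solves \eqref{eig}. It is nonzero, because $\int\rho\,\partial_1g=2\bar X_1\neq0$.

The Schwartz function $\phi g$ vanishes on $\{x_1=0\}$, so $g=x_1\zeta$ with $\zeta\in\cT$. Pointwise,
\[
\tau[\nabla g]=x_1^2\,\tau[\nabla\zeta]+\tau e_1\cdot\nabla(x_1\zeta^2).
\]
Since $\partial_1V$ vanishes on $\{x_1=0\}$, condition \eqref{V} gives $x_1\partial_1V\ge\gamma^2x_1^2$. By \eqref{balance},
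\[
\lambda\|g\|_\rho^2\ge\fd(g)\ge\int\rho\,x_1\zeta^2\,\partial_1V\ge\gamma^2\|g\|_\rho^2 .\qedhere
\]
\end{proof}

\begin{remark}
The use of the mean gradient to produce an odd eigenfunction comes from Klartag \cite{Kla} and Barthe and Cordero-Erausquin \cite{BC}. In an isotropic harmonic trap, \eqref{balance} says that $\tau/\gamma^2$ is a Stein kernel of $\rho$. A weighted Poincar\'e inequality for a different Stein kernel, built from the moment map, is proved in \cite{Fathi}.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:second}}]
Since $H\ge0$, formula \eqref{bochner} gives
\[
Q(f)\ge\gamma^2\|X\|_\rho^2+\sum_i\fd(X_i)+\frac14\|\cL X\|_\rho^2 .
\]
If $d=1$, then $(\Delta f)^2=|A|^2$ and the middle term can be doubled. Each $X_i$ has mean zero, so Lemma \ref{lem:poincare} applies to it. The last term is positive because $X$ is not constant. This proves \eqref{second} and its version for $d=1$.

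The span of $f_1,\dots,f_{d+1}$ contains a nonconstant $f$ satisfying the $d$ conditions $\int\rho\nabla f=0$. For this $f$ we have $Q(f)\le\omega_{d+1}^2\|\nabla f\|_\rho^2$, which gives the bounds for $\omega_{d+1}$.
\end{proof}

\subsection{Harmonic traps and sharpness}\label{sec:harm}

Let $V$ be the harmonic trap \eqref{harm}. Since $\cL x_j=\partial_jW$, identity \eqref{dU} gives
\[
\tfrac14\cL^2x_j+\beta\rho\,\cL x_j=\partial_jU-\beta\partial_j\rho=\gamma_j^2x_j .
\]
So $x_1,\dots,x_d$ are the Kohn modes. Let $\omega_*$ be the smallest frequency that remains after one copy of each of $\gamma_1,\dots,\gamma_d$ is removed from the list $(\omega_k)$. Put $P=\frac\beta2\int\rho^2$.

\begin{thm}[\textbf{Bottom of the spectrum in a harmonic trap}]\label{thm:harm}
For every $\beta>0$ we have $\omega_1=\gamma$ and $\omega_*>\sqrt2\,\gamma$. Moreover,
\[
2\gamma^2<\omega_*^2\le2\gamma^2+\frac{\gamma^3}{P}\quad\text{if $d\ge2$ and $\gamma_2=\gamma_1$},\qquad\quad
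3\gamma^2<\omega_*^2\le3\gamma^2+\frac{\gamma^3}{2P}\quad\text{if $d=1$}.
\]
As $\beta\to\infty$, the quantity $\beta^{-2/(d+2)}P$ has a positive limit. Hence the constants $2$ and $3$ are optimal.
\end{thm}

\begin{proof}
Theorem \ref{thm:gap} gives $\omega_1=\gamma$. Orthogonality to the Kohn modes means $\int\rho\nabla f=0$. Thus $\omega_*^2$ is the minimum of $Q(f)/\|\nabla f\|_\rho^2$ under this constraint, and the lower bounds follow from Theorem \ref{thm:second}.

The upper bounds come from Stringari's sum rule \cite{Str}. Put $k_j=\frac14\int\rho H_{jj}=\frac14\|\partial_jW\|_\rho^2$. Testing \eqref{balance} with $x_je_j$ gives
\begin{equation}\label{virial}
\gamma_j^2\|x_j\|_\rho^2=P+k_j .
\end{equation}
Also $\gamma_j^2=Q(x_j)\ge\frac14\|H_{jj}\|_\rho^2\ge4k_j^2$, so $k_j\le\gamma_j/2$. Take $f=x_1x_2$ in the first case and $f=x_1^2/2$ in the second. By \eqref{bochner} and \eqref{virial}, the quotient $Q(f)/\|\nabla f\|_\rho^2$ equals, respectively,
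\[
2\gamma^2+\frac{2\gamma^2(k_1+k_2)}{2P+k_1+k_2}\qquad\text{and}\qquad 3\gamma^2+\frac{\gamma^2k_1}{P+k_1}.
\]
This gives the upper bounds.

For the last claim, let $\ell=\beta^{1/(d+2)}$ and $\rho_\ell(x)=\ell^d\rho(\ell x)$. Among probability densities $n$, the function $\rho_\ell$ minimizes
\[
\frac1{2\ell^4}\int|\nabla\sqrt n|^2+\int\Big(Vn+\frac12n^2\Big).
\]
The second integral is minimal at the Thomas-Fermi density $\rho_\infty=(\mu_\infty-V)_+$, and it exceeds its minimum by at least $\frac12\|n-\rho_\infty\|_{L^2}^2$. Using smooth approximations of $\sqrt{\rho_\infty}$ as trial functions, we obtain the standard limit
\begin{equation}\label{TF}
\rho_\ell\to\rho_\infty\quad\text{in }L^2(\R^d)\quad\text{as }\beta\to\infty .
\end{equation}
Therefore $\ell^{-2}P=\frac12\int\rho_\ell^2\to\frac12\int\rho_\infty^2>0$.
\end{proof}

\subsection{Nonlinear stability analysis}

Theorem \ref{thm:gap} has a global counterpart, analogous to Talagrand's inequality \cite{Tal}. Let $\mathsf W_2$ be the quadratic Wasserstein distance.

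\begin{thm}[\textbf{Sharp transport inequality}]\label{thm:transport}
Every complex-valued $\psi$ of unit mass and finite energy satisfies
\begin{equation}\label{transport}
E_\beta(\psi)-E_\beta(\phi)\ge\frac{\gamma^2}2\,\mathsf W_2\big(|\psi|^2,\rho\big)^2 .
\end{equation}
In the trap \eqref{harm}, equality holds for all translates of $\phi$ along the $x_1$-axis.
\end{thm}

\begin{proof}
We use the above-tangent method of \cite{CGH}; the additional step concerns the kinetic energy. Replacing $\psi$ by $|\psi|$ does not increase the energy. By approximation in the energy space, we may assume that $\psi$ is a positive Schwartz function. Put $n=\psi^2$.

The optimal map between two smooth positive densities on $\R^d$ is a smooth diffeomorphism \cite{CF}. Let $T$ be the optimal map from $\rho$ to $n$. Then $B=\nabla T$ is symmetric positive definite, $\rho=(n\circ T)\det B$, and $\mathsf W_2(n,\rho)=\|T-x\|_\rho$.

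Test \eqref{balance} with $T$ times a cutoff function and remove the cutoff. This is allowed because $T,\tau,\nabla V\in L^2(\rho)$ and $\tau:B\ge0$. We find that the nonnegative functions $\rho H:B$ and $\rho^2\tr B$ are integrable. Subtracting the same identity for the map $x\mapsto x$, we get
\begin{equation}\label{t0}
\int\rho\,\tau:(B-I)=\int\rho\,\nabla V\cdot(T-x).
\end{equation}

By \eqref{V}, and because $1/\det B\ge e^{-\tr(B-I)}\ge1-\tr(B-I)$,
\begin{align}
\int Vn-\int V\rho&\ge\int\rho\,\nabla V\cdot(T-x)+\frac{\gamma^2}2\|T-x\|_\rho^2,\label{t1}\\
\frac\beta2\int n^2-\frac\beta2\int\rho^2&\ge-\frac\beta2\int\rho^2\tr(B-I).\label{t2}
\end{align}

The kinetic energy is $J(n)/8$, where $J(n)=\int|\nabla n|^2/n$. Note that $J(\rho)=\int\rho\tr H$. The field $Y=\nabla W\circ T^{-1}$ satisfies $\int n|Y|^2=J(\rho)$ and $(\dv Y)\circ T=H:B^{-1}\ge0$. Integrating by parts, again with a cutoff, we obtain
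\[
2\int\rho\,H:B^{-1}=2\int n\dv Y=-2\int\nabla n\cdot Y\le J(n)+J(\rho).
\]
Since $H\ge0$ and $B^{-1}\ge2I-B$, it follows that
\begin{equation}\label{t3}
\frac18J(n)-\frac18J(\rho)\ge-\frac14\int\rho\,H:(B-I).
\end{equation}
Add \eqref{t1}--\eqref{t3}. The terms linear in $T-x$ and $B-I$ cancel by \eqref{t0}, which proves \eqref{transport}. In the harmonic trap, a translation by $se_1$ makes both sides of \eqref{transport} equal to $\gamma^2s^2/2$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{The excitation gap of spin-1 BEC}

We use the known form of the ground states, see \cite{LC} and \cite[Theorems 4.2 and 4.3]{BaoCai}. These are the states considered in \cite{LLXZ}.

\medskip
\noindent\textbf{Case I: Ferromagnetic system ($\beta_s<0$ and $\beta:=\beta_n+\beta_s>0$).}
Here $\mu_1=\mu_0=\mu_{-1}=\mu$ and
\[
\Phi_g=\Big(\tfrac{1+M}2,\ \big(\tfrac{1-M^2}2\big)^{1/2},\ \tfrac{1-M}2\Big)^\top\phi .
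\]

\begin{thm}[\textbf{Ferromagnetic spectrum}]\label{thm:ferro}
The frequencies of \eqref{BdG} are the numbers $\omega_k$, the numbers $\omega_k(0)$, and the eigenvalues of $h+2|\beta_s|\rho$. The first family, the density modes, obeys Theorems \ref{thm:gap}--\ref{thm:harm}. In a fixed harmonic trap, the gap of the whole system is $O(\beta^{-2/(d+2)})$ as $\beta\to\infty$.
\end{thm}

\begin{proof}
The decomposition is the one used in \cite{LLXZ}. We have $\Phi_g=e^{-\im\alpha\bS_y}(\phi,0,0)^\top$ with $\cos\alpha=M$. The matrix $e^{-\im\alpha\bS_y}$ is real orthogonal, commutes with $\bS_y$ and rotates the pair $(\bS_x,\bS_z)$. Conjugation by it turns \eqref{Hpm} into
\[
\cH_+=\diag(h+2\beta\rho,\ h,\ h+2|\beta_s|\rho),\qquad \cH_-=\diag(h,\ h,\ h+2|\beta_s|\rho).
\]
This gives the three families. The number $\omega_1(0)$ is the first positive eigenvalue of $h$. In a harmonic trap, the trial function $x_1\phi$ and \eqref{virial} give $\omega_1(0)\le1/(2\|x_1\|_\rho^2)\le\gamma^2/(2P)$. We conclude by Theorem \ref{thm:harm}.
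\end{proof}

\noindent\textbf{Case II: Antiferromagnetic system ($\beta_s>0$ and $\beta_n\ge0$).}
Here $\Phi_g=(\phi_1,0,\phi_{-1})^\top$ with $\phi_{\pm1}>0$. Suppose first that $M=0$ and $\beta:=\beta_n>0$. Then the inequality $\mathcal E(\Psi)\ge E_\beta(|\Psi|)+\frac{\beta_s}2\int|\mathbf s(\Psi)|^2$ shows that $\phi_{\pm1}=\phi/\sqrt2$, and all $\mu_j$ equal $\mu$.

\begin{thm}[\textbf{Sharp antiferromagnetic gap}]\label{thm:anti}
Let $M=0$, $\beta_n,\beta_s>0$ and $\theta=\min\{1,\beta_s/\beta_n\}$. Every frequency of \eqref{BdG} is at least $\sqrt\theta\,\gamma$. At most $3d$ frequencies, counted with multiplicity, are less than or equal to $\sqrt{(1+\kappa)\theta}\,\gamma$. In a fixed harmonic trap, the gap tends to $\sqrt\theta\,\gamma$ as $\beta_n\to\infty$ with $\beta_s/\beta_n$ fixed.
\end{thm}

\begin{proof}
In the basis $(1,0,1)^\top/\sqrt2$, $(0,1,0)^\top$, $(1,0,-1)^\top/\sqrt2$, formula \eqref{Hpm} reads
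\begin{equation}\label{polar}
\cH_+=\diag(h+2\beta_n\rho,\ h+2\beta_s\rho,\ h+2\beta_s\rho),\qquad \cH_-=\diag(h,h,h).
\end{equation}
So the frequencies are the $\omega_k$ and two copies of the $\omega_k(\beta_s)$. By \eqref{Q} we have $Q_{\beta_s}\ge\theta Q$, and hence $\omega_k(\beta_s)\ge\sqrt\theta\,\omega_k$. The first two claims now follow from Theorems \ref{thm:gap} and \ref{thm:second}.

Let the trap be harmonic. If $\theta=1$, the gap is exactly $\gamma$. If $\theta<1$, then
\[
\omega_1(\beta_s)^2\le Q_{\beta_s}(x_1)=\gamma^2-(1-\theta)\beta\int(\partial_1\rho)^2=\gamma^2-(1-\theta)\int(\partial_1\rho_\ell)^2 .
\]
By \eqref{TF} and lower semicontinuity, the lower limit of the last integral is at least
\[
\int(\partial_1\rho_\infty)^2=-\int\partial_1V\,\partial_1\rho_\infty=\gamma^2 .
\]
Thus $\limsup\omega_1(\beta_s)^2\le\theta\gamma^2$.
\end{proof}

\begin{remark}
The value $\gamma\sqrt{\beta_s/\beta_n}$ is the hydrodynamic spin-dipole frequency \cite{Bie}. Theorem \ref{thm:anti} shows that, for $\beta_s\le\beta_n$ and $M=0$, it is a lower bound at every interaction strength. For the couplings $\beta_n=240.8$, $\beta_s=7.5$ used in \cite{LLXZ}, and $M=0$, there is no frequency below $0.176\,\gamma$. Theorems \ref{thm:ferro} and \ref{thm:anti} also show that, in a harmonic trap at strong coupling and fixed $\beta_s/\beta_n$, the gap tells the two unmagnetized phases apart.
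\end{remark}

\begin{remark}
In Case I, and in Case II with $M=0$ and $\beta_n>0$, we have $\mathcal E(\Psi)\ge E_\beta(|\Psi|)$, with equality at $\Phi_g$. By Theorem \ref{thm:transport}, every solution of the time-dependent spin-1 equations with unit mass and conserved energy satisfies
\[
\sup_t\mathsf W_2\big(|\Psi(t)|^2,|\Phi_g|^2\big)^2\le2\gamma^{-2}\big(\mathcal E(\Psi(0))-\mathcal E(\Phi_g)\big).
\]
\end{remark}

\subsection{Generalized nullspace}

For Case II it is conjectured in \cite[Remark 2.2]{LLXZ} that $\cH_+$ is positive definite, that $\cH_-\ge0$, and that
\begin{equation}\label{conj}
\ns(\cH_-)=\spa\big\{(\phi_1,0,0)^\top,\ (0,0,\phi_{-1})^\top\big\}.
\end{equation}
We call a mode transverse if only its middle components are nonzero.

\begin{thm}[\textbf{Antiferromagnetic nullspace}]\label{thm:null}
Let $\beta_s>0$.
\begin{itemize}
\item[(i)] If $0<|M|<1$ and $\beta_n\ge0$, the conjecture holds, and $\ns(\cH^3)=\ns(\cH^2)$ has dimension $4$. The lowest transverse frequency is $|\mu_1-\mu_{-1}|/2>0$, and it is simple among the transverse modes.
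\item[(ii)] If $M=0$ and $\beta_n>0$, then $\cH_+$ is positive definite and $\cH_-\ge0$, but \eqref{conj} fails. The nullspace of $\cH_-$ is spanned by the two vectors in \eqref{conj} and $(0,\phi,0)^\top$, and $\ns(\cH^3)=\ns(\cH^2)$ has dimension $6$.
\end{itemize}
\end{thm}

\begin{proof}
(i) By symmetry we may take $M>0$. Put
\[
a=\phi_1+\phi_{-1},\quad b=\phi_1-\phi_{-1},\quad \nu=\tfrac12(\mu_1-\mu_{-1}),\quad h_0=-\tfrac12\Delta+V+\beta_n|\Phi_g|^2-\mu_0 .
\]
Then $\int ab=M$ and $\cH_0=\diag(h_1,h_0,h_{-1})$, where $h_{\pm1}=h_0\pm(\beta_sab-\nu)$. Since $h_{\pm1}\phi_{\pm1}=0$ and $\phi_{\pm1}>0$, the operator $h_{\pm1}$ is nonnegative with kernel spanned by $\phi_{\pm1}$. Hence also $h_0=\frac12(h_1+h_{-1})\ge0$. By \eqref{Hpm}, the components $\pm1$ decouple from the middle component.

On the components $\pm1$, we have $\cH_-=\diag(h_1,h_{-1})$, and the quadratic form of $\cH_+$ is at least
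\[
\langle F_1,h_1F_1\rangle+\langle F_{-1},h_{-1}F_{-1}\rangle+2\beta_s\int(\phi_1F_1-\phi_{-1}F_{-1})^2 .
\]
Suppose that this vanishes for a nonzero real pair. Then $F_j=c_j\phi_j$ and $c_1\phi_1^2=c_{-1}\phi_{-1}^2$, so $\phi_1$ and $\phi_{-1}$ are proportional. Their equations give $\beta_sab\equiv\nu$. As $ab$ is integrable, $ab\equiv0$, which contradicts $M\ne0$. Since the resolvent is compact, this block of $\cH_+$ is positive definite.

On the middle component, $\cH_+$ and $\cH_-$ act as $K_+=h_0+\beta_sa^2$ and $K_-=h_0+\beta_sb^2$. Their lowest eigenfunctions are strictly positive, $h_0\ge0$, and $a,b\not\equiv0$. Hence $K_\pm$ are positive definite, and their inverses are positivity improving. This proves the conjecture.

Adding and subtracting the equations $h_{\pm1}\phi_{\pm1}=0$ gives
\[
K_-a=\nu b,\qquad K_+b=\nu a .
\]
Therefore $\nu M=\langle b,K_+b\rangle>0$, and $\nu$ is a transverse frequency. Any transverse mode with frequency $\omega$ gives a real $F\ne0$ with $F=\omega^2K_+^{-1}K_-^{-1}F$. Since $a>0$ and $K_-^{-1}K_+^{-1}a=\nu^{-2}a$,
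\[
\langle a,|F|\rangle\le\omega^2\langle a,K_+^{-1}K_-^{-1}|F|\rangle=\omega^2\nu^{-2}\langle a,|F|\rangle .
\]
Thus $\omega\ge\nu$. If equality holds, then $F$ has constant sign, so the frequency $\nu$ is simple.

(ii) The claims on $\cH_\pm$ follow from \eqref{polar}.

In both cases $\cH_+$ is positive definite. Hence $\cH_-\cH_+\cH_-\bm g=0$ implies $\cH_-\bm g=0$, as one sees by pairing with $\bm g$. It follows that
\[
\ns(\cH^3)=\ns(\cH^2)=\cH_+^{-1}\ns(\cH_-)\times\ns(\cH_-),
\]
which gives the stated dimensions.
\end{proof}

The mode with frequency $|\nu|$ is the Larmor precession of the total spin. At $M=0$ it becomes the additional Goldstone mode that is familiar from the homogeneous polar phase \cite{Ho,KU}.

\subsection{The many-body gap}

Let $d=3$, and let $0\le w\in L^1(\R^3)$ be nonzero, radial and compactly supported. On symmetric functions in $L^2(\R^{3N})$, consider
\[
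\mathbb H_N=\sum_{i=1}^N\Big(-\frac12\Delta_{y_i}+V(y_i)\Big)+\frac12\sum_{i<j}N^2w\big(N(y_i-y_j)\big),
\]
with eigenvalues $E_0(N)\le E_1(N)\le\cdots$. Let $\mathfrak a>0$ be the scattering length associated with $-2\Delta+w$, and put $\beta=4\pi\mathfrak a$.

We apply the theorem of Nam and Triay \cite[Theorem 1 and Section 1.4]{NT} to $2\mathbb H_N$, after adding a constant to $V$. It covers all nonnegative confining traps of at most exponential growth. It states that, for each fixed $k$, the difference $E_k(N)-E_0(N)$ converges to the $k$-th of the finite sums $\sum_jn_j\omega_j$, $n_j\in\{0,1,2,\dots\}$. Here the sums are listed in increasing order with multiplicity, starting from $k=0$.

\begin{corollary}[\textbf{Gap of the dilute Bose gas}]\label{cor:N}
Under \eqref{V}, we have $\lim_{N\to\infty}(E_1(N)-E_0(N))\ge\gamma$ for every such $w$. If $V$ is the harmonic trap \eqref{harm}, there is $N_0=N_0(V,w)$ such that, for $N\ge N_0$, the eigenvalues of $\mathbb H_N-E_0(N)$ in $(0,\sqrt2\,\gamma]$ are exactly the $\gamma_j$ in that interval, with multiplicity. In particular, $E_1(N)-E_0(N)=\gamma$ for $N\ge N_0$.
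\end{corollary}

\begin{proof}
The limit equals $\omega_1$, so the first claim is Theorem \ref{thm:gap}.

In the harmonic case, Theorem \ref{thm:harm} lets us choose $\Lambda$ with $\sqrt2\,\gamma<\Lambda<\min\{\omega_*,2\gamma\}$ and different from all $\gamma_j$. The sums $\sum n_j\omega_j$ that do not exceed $\Lambda$ are $0$ and those $\gamma_j$ that are less than $\Lambda$. For large $N$, the operator $\mathbb H_N-E_0(N)$ therefore has exactly $1+\#\{j:\gamma_j<\Lambda\}$ eigenvalues below $\Lambda$.

On the other hand, $\mathbb H_N$ is the sum of a centre-of-mass oscillator with frequencies $\gamma_j$ and an operator in the relative coordinates. Permutations act only on the relative coordinates. So $0$ and all the $\gamma_j$ are exact eigenvalues of $\mathbb H_N-E_0(N)$, and they exhaust the count.
\end{proof}

\section{Conclusion}\label{sec:concl}

We proved that, under \eqref{V}, repulsive contact interactions never push a BdG frequency of a one-component condensate below $\gamma$. In a harmonic trap, the Kohn modes are the only modes with frequency at most $\sqrt2\,\gamma$. These bounds give the sharp gap of the unmagnetized antiferromagnetic spin-1 BEC, and the exact gap of the harmonically trapped spinless Bose gas in the Gross-Pitaevskii regime for large $N$. We also determined the antiferromagnetic generalized nullspace, which the solver of \cite{LLXZ} takes as an input.

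Two questions remain open. We do not know whether $\omega_{d+1}>\sqrt2\,\gamma$ holds for $d\ge2$ without \eqref{S}. For the antiferromagnetic system with $M\ne0$, we identified the lowest transverse frequency, but we have no bound uniform in the couplings for the remaining modes.

\appendix
\section{Supplement on decay and regularity}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:decay}}]
Test $h\phi=0$ with $(\phi-s)_+$, where $\beta s^2=\mu-\min V$. This gives $\phi\le s$, so $\phi$ is smooth.

We use the following standard fact. Suppose that $0\le v\in L^2$ satisfies $\frac12\Delta v\ge(V-C)v$. Then $v\to0$ at infinity, by the local sup bound for subsolutions. Since $V\to\infty$, comparison outside a large ball gives $v\le C_te^{-t|x|}$ for every $t>0$.

This applies to $v=\phi$, and shows that $W/|x|\to\infty$. By Kato's inequality it also applies to $v=|F|+|G|$. In the interior elliptic estimates on unit balls, the constants grow polynomially with the distance from the origin. These estimates give first $\phi\in\cS$ and then $F,G\in\cS$.

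It follows that $U$ and its derivatives are polynomially bounded. Choose $m$ such that $r^2|U|\le C$ on the ball of radius $2r$ about $x$, where $r=(1+|x|)^{-m}$. Harnack's inequality for $\Delta\phi=2U\phi$ gives $\phi\le C\phi(x)$ on the ball of radius $r$. Interior estimates on that ball give $|\partial^\alpha\phi(x)|\le C_\alpha(1+|x|)^{m_\alpha}\phi(x)$ for every multi-index $\alpha$. This proves the claim on the derivatives of $W$.
\end{proof}

\begin{proof}[\textbf{Existence and regularity of the minimizer in Lemma \ref{lem:poincare}}]
Put $\|g\|_*^2=\|\nabla g\|_\rho^2+\|g\|_\rho^2$. For $g\in\cT$,
\[
\|\nabla g\|_\rho^2=\int|\nabla(\phi g)|^2+2\int\rho\,Ug^2,\qquad \tfrac12\phi g\nabla W=\phi\nabla g-\nabla(\phi g).
\]
We have $U\ge\gamma^2|x|^2/4-C$. By Lemma \ref{lem:logc}, $|H|\le\Delta W=\frac12|\nabla W|^2-4U$. Hence $|\tau|\le C(1+|\nabla W|^2)$, and
\begin{equation}\label{hardy}
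\int|\nabla(\phi g)|^2+\int\rho\,\big(1+|x|^2+|\tau|\big)g^2\le C\|g\|_*^2 .
\end{equation}

Let $\mathcal V$ be the domain of the closure of $\fd_\varepsilon$, defined initially on $\cT$. Estimate \eqref{hardy} extends to $\mathcal V$ and shows that $\mathcal V$ embeds compactly in $L^2(\rho)$. So a minimizer $f\in\mathcal V$ exists. Since $\fd_\varepsilon$ vanishes on constants, $f$ is a weak solution of \eqref{eig}.

Let $\eta=\min\{e^{\delta|x|},k\}$ with $k\ge1$, so that $|\nabla\eta|\le\delta\eta$. Test \eqref{eig} with $\eta^2f\in\mathcal V$ and use \eqref{hardy}:
\[
\varepsilon\|\nabla(\eta f)\|_\rho^2\le\fd_\varepsilon(\eta f)=\lambda\|\eta f\|_\rho^2+\int\rho f^2(\tau+\varepsilon I)[\nabla\eta]\le\lambda\|\eta f\|_\rho^2+C\delta^2\|\eta f\|_*^2 .
\]
For small $\delta>0$ this gives $\|\eta f\|_*^2\le C\|\eta f\|_\rho^2$. By \eqref{hardy},
\[
\int\rho|x|^2\eta^2f^2\le C\int\rho\,\eta^2f^2,
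\]
with $C$ independent of $k$. Absorb the region $|x|^2\ge2C$ into the left side and let $k\to\infty$. We obtain $e^{\delta|x|}\phi f\in L^2$.

Finally, $\phi f$ solves a linear elliptic equation with ellipticity constant at least $\varepsilon$, whose coefficients and their derivatives are polynomially bounded. Interior Sobolev estimates on unit balls then give $\phi f\in\cS$, that is, $f\in\cT$.
\end{proof}

\end{document}
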